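\documentclass[10pt, twocolumn, twoside]{IEEEtran}

\usepackage{amssymb, amsmath}
\usepackage{algorithm, algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\algnotext{EndIf}
\algnotext{EndFor}

\begin{document}

\title{The Query Complexity of Learning Multiple Source Multiple Destination Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
We determine how many two-source, two-receiver components (quartets) must be probed to learn a network with $M$ sources and $N$ receivers. Sattari {\em et al.} showed that $N-1$ adaptive queries locate all joining points when $M=2$. For general $M$, their method uses between about $MN$ and about $M^2N$ queries. We prove that, given the routing tree of every source and every receiver, the worst-case complexity is $\Theta(MN\sqrt{\min(M,N)})$. In particular, it is $\Theta(n^{5/2})$ for $n$ sources and $n$ receivers. The lower bound holds for randomized algorithms and under shortest-path routing. The receiver trees are essential: without them the complexity is $\Theta(M^2N)$. We also identify the parameter that governs the cost, namely the largest number $\kappa$ of mutually unrelated paths through one node. When $\kappa=1$, a nearly linear number of queries per path recovers the entire logical graph. With noisy answers, the complexity is $\Theta(MN\min(\kappa,\sqrt M,\sqrt N)\log(MN))$ for every $\kappa$, and a polynomial-time algorithm attains it.
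\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etwork} tomography seeks to recover the interior of a network from probes exchanged by hosts at its edge. With a single source, or a single receiver, the routes form a tree, and the cost of learning a tree is well understood \cite{pearl, kempe}. With $M$ sources and $N$ receivers, the trees overlap, and the difficulty is to find out how. Coates, Rabbat and Nowak \cite{merging, probing, journal} reduced this question to $2$-by-$2$ components, or {\em quartets}. There are $\binom M2\binom N2$ quartets, and each one that is probed consumes bandwidth.

Sattari, Kurant, Anandkumar, Markopoulou and Rabbat \cite{source} asked how many quartets are needed if they are chosen adaptively. For two sources, they gave a lower bound of $\lceil N/2\rceil$ and a Receiver Elimination Algorithm (REA) with $N-1$ queries. For $M$ sources, they proposed to add one source at a time, at a cost that ranges from $(M-1)(N-1)$ in the best case to $\binom M2(N-1)$ in the worst case. This leaves the general problem open. Does a constant number of queries per path suffice, or must every pair of sources be examined separately?

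In this paper, we show that the answer lies strictly between these alternatives. Write $m=\min(M,N)$. When the source trees and the receiver trees are known, the optimal worst-case number of queries is
\[
\Theta\big(MN\sqrt m\big).
\]
For $M\le N$, this has the order of the geometric mean of the two figures in \cite{source}. The result is a special case of bounds in terms of the {\em crossing width} $\kappa$ of the network (Definition~\ref{def-width}). Throughout, $\rho=\min(\kappa,\sqrt m)$. The contributions are the following.

1) We prove that every algorithm, deterministic or randomized, needs $\Omega(MN\rho)$ queries, even if all routes are unique shortest paths (Theorem~\ref{thm-lower}).

2) We design a Receiver Cover Algorithm (RCA), which determines the types of all quartets through $O(MN\rho)$ binary searches. It runs in polynomial time and need not know $\kappa$ (Theorem~\ref{thm-rca}).

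3) We show that only $2^{O(MN\log m)}$ hypotheses are compatible with the trees. Running the searches of RCA in the manner of Generalized Binary Search (GBS) then takes $O(MN(\rho+\log m))$ queries (Theorem~\ref{thm-gbs}). This matches the lower bound whenever $\kappa\ge\log m$, and in particular for unrestricted networks.

4) We find the exact order of the complexity when answers are noisy and when the receiver trees are unknown. We also show that, for $\kappa=1$, the output determines the whole logical graph (Section~\ref{sec-extensions}).

Section~\ref{sec-related} reviews earlier work and Section~\ref{sec-statement} defines the problem. Section~\ref{sec-lower} proves the lower bound. Sections~\ref{sec-rca} and~\ref{sec-gbs} present the algorithms. Section~\ref{sec-extensions} contains the extensions, and Section~\ref{sec-conclusion} states what remains open.

\section{Related Work}
\label{sec-related}

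{\bf Quartet-based approaches.} The routing model and the four quartet types come from \cite{merging, probing, journal}. The work in \cite{coding} distinguishes all four types by network coding and uses them to locate joining points. The closest work is \cite{source}, whose query model and notion of identification we adopt. RCA shares two ideas with REA: it works upwards from the leaves, and it exploits joining points that coincide. To our knowledge, the best previous worst-case bounds for general $M$ come from treating pairs of sources separately. With both kinds of trees available, this gives $O(MNm)$ queries. We know of no earlier lower bound that grows faster than $MN$.

{\bf Metric approaches.} Ni and Tatikonda \cite{ni} infer both source trees and receiver trees from additive metrics. Berkolaiko {\em et al.} \cite{pcd, ettehad} fuse the two kinds of trees into one graph, using link lengths to interleave the branching and joining points on each path. We start from the same trees, but without lengths. The interleaving is then exactly what has to be paid for with queries.

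{\bf Sorting and searching.} A quartet compares a joining point with a branching point, but never two points of the same kind. This resembles the bipartite sorting problem of Goswami and Jacob \cite{bipartite}, and each round of our lower bound is an instance of their one-inversion example. The new step is to pack many such instances into one routing. To make the routes shortest paths we use convexity, as in lower bounds for distance preservers \cite{preservers}. The weighted searches of Section~\ref{sec-gbs} follow Fredman \cite{fredman}. GBS \cite{nowak} was first applied to quartets in \cite{source}.

\section{Problem Statement}
\label{sec-statement}

{\bf Topology to be inferred.} A network $G$ is a directed acyclic graph with a set $\mathcal S$ of $M\ge2$ sources and a set $\mathcal R$ of $N\ge2$ receivers, together called {\em hosts}. Its routing satisfies the assumptions of \cite{journal, source}:
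\begin{itemize}
\item[A1] Each source $s$ reaches each receiver $r$ along one fixed path $P_{sr}$.
\item[A2] For $r\ne r'$, the paths $P_{sr}$ and $P_{sr'}$ share an initial segment and no other node. Its last node is the {\em branching point} $B_s(r,r')$.
\item[A3] For $s\ne s'$, the paths $P_{sr}$ and $P_{s'r}$ share a final segment and no other node. Its first node is the {\em joining point} $J_r(s,s')$.
\end{itemize}
Every host is incident to a single link. A node with several incoming and several outgoing links is regarded as two nodes joined by a link. Thus a branching point is never a joining point, and neither is a host. ``Above'' means upstream.

The paths from $s$ define the logical {\em source tree} $T_s$, whose internal nodes are the branching points of $s$. The paths to $r$ define the logical {\em receiver tree} $U_r$, whose internal nodes are the joining points of $r$. These trees need not be binary. They are given only as leaf-labelled trees, with no lengths and no identification of nodes across trees.

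{\bf Quartet queries.} For $s\neq s'$ and $r\ne r'$, let
\[
q(s,r;s',r')=\begin{cases}1&\text{if $J_r(s,s')$ is above $B_s(r,r')$,}\\0&\text{otherwise.}\end{cases}
\]
Both nodes lie on $P_{sr}$. With $s$ as the reference source, types 1, 2, 3 and 4 of \cite{source} are the values $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$ of the pair $(q(s,r;s',r'),q(s,r';s',r))$.

A {\em query} names two sources and two receivers. We let it return all four bits of the quartet, one for each path. Our algorithms use only one bit per query, so the results also hold if only the type is returned.

{\bf Problem statement.} Given all trees $T_s$ and $U_r$, the goal is to locate every joining point $J_r(s,s')$ on a single logical link of $T_s$, with as few queries as possible. This is the goal of \cite{source}, for every pair of sources. It is equivalent to learning the vector $q(G)$ of all bits, and hence everything that exhaustive probing of quartets would reveal.

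\begin{definition}
\label{def-width}
Paths $P_{s_1r_1},\dots,P_{s_cr_c}$ through a node $v$ form a {\em crossing family} if no path $P_{s_ir_j}$ with $i\ne j$ passes through $v$. The {\em crossing width} $\kappa$ is the largest size of a crossing family at any node.
\end{definition}

The members of a crossing family have distinct sources and distinct receivers, so $1\le\kappa\le m$.

\begin{example}
We have $\kappa=1$ if, wherever $P_{sr}$ meets $P_{s'r'}$, one of $P_{sr'}$ and $P_{s'r}$ is also present. This holds in the standard drawings of the four types. However, A1--A3 also allow $P_{sr}$ and $P_{s'r'}$ to share a backbone link that the other two paths avoid. In that case $\kappa\ge2$.
\hfill{$\blacksquare$}
\end{example}

Reversing all links exchanges sources with receivers, and preserves both $\kappa$ and the bit of each path in each quartet. In Sections~\ref{sec-rca} and~\ref{sec-gbs} we therefore assume $M\le N$, so that $m=M$.

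\section{Lower Bound}
\label{sec-lower}

\begin{theorem}
\label{thm-lower}
For all $M,N\ge2$ and every integer $\kappa\ge1$, there is a family of networks of crossing width at most $\kappa$, all with the same source trees and receiver trees, in which every route is a unique shortest path. Any algorithm that is correct with probability at least $2/3$ on each member makes, on some member, at least
\[
\tfrac1{192}MN\min(\kappa,\sqrt m)
\]
queries in expectation.
\end{theorem}

The following example explains where the square root comes from.

\begin{example}
Let $k$ sources send to $k$ receivers along one trunk. In one {\em round}, each of these sources sheds a path to a side receiver, and each of these receivers picks up a path from a side source. No quartet compares two departures or two arrivals. Checking that all departures precede all arrivals therefore takes $k^2$ queries. With $k$ rounds, the trunk forces $k^3$ queries while using only $3k^2$ paths. It needs $k^2$ side hosts of each kind, which limits $k$ to about $\sqrt m$.
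\hfill{$\blacksquare$}
\end{example}

We now pack many trunks into one network. Put
\[
k=\min\{\kappa,\max\{1,\lfloor\sqrt m/2\rfloor\}\},
\]
so that $k\ge\frac14\min(\kappa,\sqrt m)$. Let $\alpha=\lceil M/(4k)\rceil$ and $\beta=\lceil N/(4k)\rceil$. The indices below range over $1\le a\le\alpha$, $1\le b\le\beta$, $1\le i,j,t\le k$, $2\le y\le\alpha+k$ and $2\le x\le\beta+k$.

There are {\em main} sources $s_{a,i}$ and receivers $r_{b,j}$, and {\em side} sources $s'_{y,t}$ and receivers $r'_{x,t}$. This uses $(2\alpha+k-1)k$ sources. For $k=1$ that number is $2\lceil M/4\rceil\le M$. For $k\ge2$ it is at most $M/2+k^2+k\le M$. The same holds for receivers. We add extra hosts to reach $M$ and $N$. Each host is attached by a link of length 1 to a private {\em hub}, and links described as leaving or entering a host are attached to its hub.

For every $(a,b)$ there is a {\em trunk}, a directed path of total length $1/2$. It consists of an entry, $k$ consecutive rounds, and an exit. Round $t$ consists of nodes $D_{t,1},\dots,D_{t,k}$ and $E_{t,1},\dots,E_{t,k}$, in an order to be chosen. Trunk $(a,b)$ has the following links, where $L$ is large enough that all their lengths are at least 1.
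\begin{center}
\begin{tabular}{ll}
Link & Length\\ \hline
$s_{a,i}\to$ entry & $L+2bi$\\
$D_{t,i}\to r'_{x,t}$, with $x=b+i$ & $L+b^2-2bx$\\
$s'_{y,t}\to E_{t,j}$, with $y=a+j$ & $L+a^2-2ay$\\
exit $\to r_{b,j}$ & $L+2aj$
\end{tabular}
\end{center}
We route the pairs
\[
(s_{a,i},r_{b,j}),\qquad(s_{a,i},r'_{b+i,t}),\qquad(s'_{a+j,t},r_{b,j})
\]
through trunk $(a,b)$. Each such pair determines $(a,b)$. Every other source--receiver pair is routed over a direct link of length 1.

\begin{lemma}
\label{lem-trunks}
For every choice of the orders within the rounds:

1) The routes are unique shortest paths, and so satisfy A1--A3.

2) The trees $T_s$ and $U_r$ do not depend on the orders.

3) The crossing width is at most $k$.

4) The only bits that depend on the orders are the $K=\alpha\beta k^3$ {\em critical} bits
\[
q(s_{a,i},r_{b,j};s'_{a+j,t},r'_{b+i,t}).
\]
Such a bit is 1 exactly when $E_{t,j}$ precedes $D_{t,i}$ on trunk $(a,b)$. Different critical bits belong to different quartets.
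\end{lemma}

\begin{IEEEproof}
1) A path from a source hub to a receiver hub is either a direct link or uses exactly one trunk. In the second case its length is at least 2, so a direct link is the unique shortest path whenever it exists. A main source and a main receiver are connected through only one trunk. A path from $s_{a,i}$ to $r'_{x,t}$ through trunk $(a,b)$ is unique if it exists, and its length between the hubs is
\[
2L-(i-x)^2+(b+i-x)^2+\delta,\qquad0\le\delta\le\tfrac12 .
\]
This is uniquely minimized at $b=x-i$. Likewise, the best trunk from $s'_{y,t}$ to $r_{b,j}$ has $a=y-j$.

2) The paths of $s_{a,i}$ separate at its hub according to the trunk or direct link that they use. On trunk $(a,b)$, the paths to $r'_{b+i,1},\dots,r'_{b+i,k}$ leave in this order, at $D_{1,i},\dots,D_{k,i}$. The remaining paths separate at the exit. Any other source has at most one path on each trunk, so all its paths separate at its hub. Receivers are symmetric. In particular, the nodes $B_s(r,r')$ and $J_r(s,s')$ do not depend on the orders.

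3) At a host or a hub, all paths share an endpoint. At a node of trunk $(a,b)$, every path has a main source or a main receiver, and all $k^2$ paths from $s_{a,i}$ to $r_{b,j}$ are present. A crossing family therefore cannot contain one path with a main source and another with a main receiver. Hence all its members have main sources, or all have main receivers. Either way it has at most $k$ members.

4) A bit $q(s,r;s',r')$ can depend on the orders only if its two nodes lie in the same round of the same trunk. By the description in 2), the branching point is then some $D_{t,i}$, with $s=s_{a,i}$ and $r'_{b+i,t}\in\{r,r'\}$. The joining point is some $E_{t,j}$, with $r=r_{b,j}$ and $s'_{a+j,t}\in\{s,s'\}$. Since $s$ and $r$ are main hosts, the bit is critical. Finally, the four hosts determine $a,b,i,j,t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-lower}]
Let $G_0$ be the network in which, in every round, all nodes $D_{t,i}$ precede all nodes $E_{t,j}$. To {\em plant} the critical bit $c=(a,b,i,j,t)$, reorder its round as
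\[
(\text{the other $D$'s}),\ E_{t,j},\ D_{t,i},\ (\text{the other $E$'s}).
\]
By Lemma~\ref{lem-trunks}, the resulting network $G_c$ differs from $G_0$ in the bit $c$ and in no other.

Run the algorithm on $G_0$ and $G_c$ with the same random choices. The runs agree unless the quartet of $c$ is queried. The output $q(G_0)$ has probability at least $2/3$ on $G_0$ and at most $1/3$ on $G_c$. So on $G_0$ this quartet is queried with probability at least $1/3$. The expected number of queries on $G_0$ is thus at least $K/3\ge MNk/48$, which gives the bound.
\end{IEEEproof}

{\em Discussion.} Hubs, entries and exits can be replaced by fixed binary trees with sufficiently short links, without affecting the proof. Theorem~\ref{thm-lower} therefore also holds when all trees are binary.

\section{The Receiver Cover Algorithm}
\label{sec-rca}

RCA treats one source $s$ at a time. For a node $u\neq s$ of $T_s$, let $R(u)$ be the set of receivers at or below $u$. For $r\in R(u)$, define
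\[
X(u,r)=\{s'\ne s:\ P_{s'r}\text{ passes through }u\}.
\]
Equivalently, $s'\in X(u,r)$ when $J_r(s,s')$ is above $u$. Let $X(u)=\bigcup_{r\in R(u)}X(u,r)$. It suffices to compute all sets $X(u,r)$, because $q(s,r;s',r')=1$ exactly when $s'\in X(B_s(r,r'),r)$.

The next lemma is the rule that \cite{source} applies to quartets of type 1.

\begin{lemma}
\label{lem-same}
If $s'\in X(u,r)\cap X(u,r')$, then $J_r(s,s')=J_{r'}(s,s')$.
\end{lemma}
\begin{IEEEproof}
By A2, the paths $P_{s'r}$ and $P_{s'r'}$ agree up to $u$, and so do $P_{sr}$ and $P_{sr'}$. Both joining points are the first common node of these two initial segments.
\end{IEEEproof}

Each $s'\in X(u)$ thus has a single joining point $J(u,s')$, common to all $r$ with $s'\in X(u,r)$. The algorithm uses two kinds of searches.

\begin{definition}
A {\em cut search} $(p,r)$, for a branching point $p$ of $T_s$ and $r\in R(p)$, finds the position of $p$ among the nodes of $U_r$ on $P_{sr}$. It yields $X(p,r)$. A {\em join search} $(s',r)$ finds the position of $J_r(s,s')$ among the nodes of $T_s$ on $P_{sr}$.
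\end{definition}

In both cases, one node is inserted into a chain of fewer than $N$ nodes whose order is known from a tree. Each comparison is one bit $q(s,r;s',r')$, and the trees tell us which $s'$ and $r'$ to use. Both are therefore binary searches.

\begin{definition}
A source $s'\in X(u)$ is {\em settled at $u$} if a join search $(s',r)$ has already been made for some $r\in R(u)$ with $s'\in X(u,r)$. A {\em cover} of $W\subseteq X(u)$ is a set $C\subseteq R(u)$ with $W\subseteq\bigcup_{r\in C}X(u,r)$. It is {\em minimal} if no proper subset is a cover.
\end{definition}

A minimal cover can be found by deleting redundant receivers one at a time. RCA is given in Alg.~\ref{alg-rca}. To move from $u$ to its parent $p$, it must decide which points $J(u,s')$ lie above $p$. It does so with one cut search for each receiver in a cover. If the cover is large, it first settles every source that shares a long stretch of $T_s$ below $u$.

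\begin{algorithm}[t!]
\begin{footnotesize}
\caption{\label{alg-rca} RCA, for one source $s$.}
\begin{algorithmic}[1]
\State Let $d=\lceil\sqrt M\rceil$, and $X(r,r)=\mathcal S\setminus\{s\}$ for every receiver $r$.
\For{each node $u$ of $T_s$ whose parent $p$ is a branching point, taking children before parents}
\State Let $W$ be the set of sources in $X(u)$ not settled at $u$.
\State Let $C$ be a minimal cover of $W$.
\If{$|C|>d$}
\For{each $s'\in W$ that lies in $X(u,r)$ for some $r$ at least $d$ links of $T_s$ below $u$}
\State Make a join search $(s',r)$ for one such $r$; remove $s'$ from $W$.
\EndFor
\State Let $C$ be a minimal cover of the remaining set $W$.
\EndIf
\State Make a cut search $(p,r)$ for each $r\in C$.
\State Set $X(p,r)=\{s'\in X(u,r):J(u,s')\text{ is above }p\}$ for all $r\in R(u)$.
\EndFor
\end{algorithmic}
\end{footnotesize}
\end{algorithm}

\subsection{Properties of RCA}

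\begin{proposition}
\label{prop-rca}
For each source $s$, Alg.~\ref{alg-rca} has the following properties:

1) It computes all sets $X(u,r)$ correctly.

2) Every minimal cover has at most $\kappa$ elements.

3) It makes at most $3Nd$ cut searches.

4) It makes at most $2Nd$ join searches.
\end{proposition}

\begin{IEEEproof}
We use that $T_s$ has fewer than $2N$ links.

1) When $u$ is reached, the sets $X(u,r)$ are known, either from line 1 or from the iterations for the children of $u$. Let $s'\in X(u)$. If $s'$ is settled at $u$, or becomes settled in line 7, then a join search has located $J(u,s')$. Otherwise $s'\in X(u,r)$ for some $r\in C$, and the cut search $(p,r)$ tells whether $J(u,s')$ is above $p$. So line 10 can be carried out, and it is correct by Lemma~\ref{lem-same}.

2) By minimality, each $r\in C$ has a source $s_r\in X(u,r)$ that lies in $X(u,r')$ for no other $r'\in C$. Thus $P_{s_rr}$ passes through $u$ and $P_{s_rr'}$ does not. The paths $P_{s_rr}$ form a crossing family.

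3) An iteration in which the test in line 5 fails makes at most $d$ cut searches. These contribute at most $2Nd$. In any other iteration, every receiver in the final cover is fewer than $d$ links below $u$, since more distant receivers cover no remaining source. A given receiver is this close to at most $d$ nodes $u$. These iterations contribute at most $Nd$.

4) Fix $s'$. To a join search $(s',r)$ made at $u$, assign the path of $T_s$ from $u$ to $r$. It has at least $d$ links. We claim that the assigned paths are link-disjoint.

Suppose that the search $(s',r)$ at $u$ and a later search $(s',r')$ at $u'$ are assigned a common link, with upper end $w$. Both $u$ and $u'$ are at or above $w$. They are distinct, since each iteration makes at most one join search for $s'$. As children are treated first, $u'$ is a proper ancestor of $u$. Now $s'\in X(w,r)\cap X(w,r')$, so $J_r(s,s')=J_{r'}(s,s')$ by Lemma~\ref{lem-same}. This node is above $u'$, and so $s'\in X(u',r)$. But then $s'$ was already settled at $u'$, a contradiction.

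There are therefore at most $2N/d$ join searches for each $s'$, and at most $2NM/d\le2Nd$ in total.
\end{IEEEproof}

\begin{theorem}
\label{thm-rca}
On a network of crossing width $\kappa$, RCA determines $q(G)$ with at most $5MN\min(\kappa,\lceil\sqrt m\rceil)$ searches. With ordinary binary search, it runs in polynomial time and makes $O(MN\rho\log(MN))$ queries.
\end{theorem}
\begin{IEEEproof}
If $\kappa\le d$, the test in line 5 always fails by property 2, so each source requires at most $2N\kappa$ searches. Otherwise, each source requires at most $5Nd$ searches by properties 3 and 4. A binary search takes at most $\lceil\log_2N\rceil$ queries.
\end{IEEEproof}

\section{A Generalized Binary Search Algorithm}
\label{sec-gbs}

RCA is within a logarithmic factor of the lower bound. We remove this factor by showing that its searches have mostly predictable outcomes.

\subsection{Background on Weighted Search}

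We use the following theorem of Gilbert and Moore \cite{gilbert}. Let a binary search have ordered outcomes with positive weights $w_1,\dots,w_n$ that sum to 1. Then one can construct, in polynomial time, a search that reaches outcome $i$ after at most
\begin{equation}
\label{eq-gm}
\log_2(1/w_i)+2
\end{equation}
comparisons. As in \cite{fredman}, we take $w_i$ to be the fraction of the remaining hypotheses that predict outcome $i$. The logarithms then add up to at most the logarithm of the number of hypotheses.

\subsection{The Size of the Hypothesis Space}

Let $\mathcal H$ be the set of vectors $q(G)$ over all networks $G$ with the given trees.

\begin{lemma}
\label{lem-count}
$|\mathcal H|\le(M+1)^{5MN}$.
\end{lemma}

\begin{IEEEproof}
A {\em branching event} is a pair $(s,u)$, where $u$ is an internal node of $T_s$. It lies on the paths from $s$ through $u$. A {\em joining event} is a pair $(r,v)$, where $v$ is an internal node of $U_r$. It lies on the paths to $r$ through $v$. There are fewer than $2MN$ events. An event {\em follows} another if both lie on a common path and the first is further downstream.

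We list the events so that each is listed after all events that follow it. Such a list determines $q(G)$. While building it, we write a word over $\mathcal S\cup\{\bot\}$. We go through the events in a fixed order and call the following procedure $\mathrm{List}(e)$ on each event $e$ that is still unlisted.

{\em Branching event $e=(s,p)$.} For each child $u$ of $p$ in $T_s$, in a fixed order, do the following.
\begin{itemize}
\item[(a)] If $u$ is internal and $(s,u)$ is unlisted, call List on $(s,u)$.
\item[(b)] While some unlisted event $(r,J_r(s,s'))$ with $r\in R(u)$ follows $e$, write $s'$ and call List on $(r_0,J_{r_0}(s,s'))$. Here $r_0$ is the first receiver in $R(u)$ for which this event is unlisted. When the loop ends, write $\bot$.
\end{itemize}
After the last child, append $e$ to the list.

{\em Joining event $e=(r,v)$.}
\begin{itemize}
\item[(c)] If $U_r$ has a next joining point downstream of $v$ and its event is unlisted, call List on it.
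\item[(d)] While some path $P_{sr}$ through $v$ has an unlisted branching event that follows $e$, write $s$ and call List on the last unlisted branching event of $P_{sr}$. When the loop ends, write $\bot$.
\end{itemize}
Then append $e$ to the list.

We prove two claims together, by induction along the execution:
\begin{itemize}
\item[(i)] $\mathrm{List}(e)$ makes calls only on events whose nodes are strictly downstream of the node of $e$.
\item[(ii)] When $e$ is appended, all events that follow $e$ are listed.
\end{itemize}

Claim (i) is immediate for (a), (c) and (d). It is also immediate for (b) if $u$ is a receiver, since then $r_0=r$. Otherwise $(s,u)$ is already listed. By (ii), the unlisted events $(r,J_r(s,s'))$ and $(r_0,J_{r_0}(s,s'))$ are both above $u$. By Lemma~\ref{lem-same} they are at the same node, which is below $p$. This proves (i).

For (ii), the events of the other kind that follow $e$ are listed by the end of (b) or (d). Those of the same kind are the events treated in (a) or (c), together with events that follow them. They are listed by induction.

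Since $G$ is acyclic, (i) implies that List is never called on an event whose own call is in progress. So it is called exactly once on every event, and the process terminates.

The word contains at most $2MN$ sources, since each is followed by a call. It contains at most $2MN$ symbols $\bot$ from (b), and at most $MN$ from (d). Pad it with $\bot$ to length $5MN$. Every step of the process is determined by the trees, the current list and the word. In particular, step (b) never has to name a receiver. The word thus determines the list, and hence $q(G)$.
\end{IEEEproof}

\subsection{The Number of Quartets}

\begin{theorem}
\label{thm-gbs}
Let $\kappa$ be the crossing width of $G$, which the algorithm need not know.

1) A deterministic algorithm finds $q(G)$ with at most
\[
10MN\min(\kappa,\lceil\sqrt m\rceil)+5MN\log_2(m+1)
\]
queries.

2) A randomized polynomial-time algorithm always finds $q(G)$, and with probability at least $1-1/(MN)$ it makes $O(MN(\rho+\log(MN)))$ queries.

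Consequently, the worst-case query complexity over all $M$-by-$N$ networks, deterministic or randomized, is $\Theta(MN\sqrt m)$.
\end{theorem}

\begin{IEEEproof}
1) Run RCA for every source. Throughout, maintain the set of hypotheses in $\mathcal H$ that agree with all answers so far. Each hypothesis predicts an outcome for the next search. Let $w_i$ be the fraction that predict outcome $i$, discard outcomes of weight zero, and use (\ref{eq-gm}). A search with outcome $i$ multiplies the number of remaining hypotheses by $w_i$. The true hypothesis always remains, so the terms $\log_2(1/w_i)$ sum to at most $\log_2|\mathcal H|$ over the entire run. The total cost is at most $\log_2|\mathcal H|$ plus twice the number of searches. Now apply Theorem~\ref{thm-rca} and Lemma~\ref{lem-count}.

2) Maintain instead the partial order on events generated by the trees and the answers so far. It is consistent with a topological order of $G$, and it has at most $(2MN)!$ linear extensions. Consider a search with $n$ outcomes. Let $f_i$ be the fraction of linear extensions that give outcome $i$. Learning this outcome multiplies the number of extensions by $f_i$.

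Linear extensions can be sampled within total variation distance $\eta$ of uniform, in time polynomial in the number of elements and $\log(1/\eta)$ \cite{bubley}. By Chernoff's bound, polynomially many samples give frequencies $\hat f_i$ with $\hat f_i\ge f_i/2$ whenever $f_i\ge1/n$. This holds in all searches simultaneously with probability at least $1-1/(MN)$. Use the weights $w_i=(\hat f_i+1/n)/2$. Then $w_i\ge f_i/4$ for every $i$, and the search costs at most $\log_2(1/f_i)+4$ queries. The total is at most $\log_2((2MN)!)$ plus four times the number of searches. The weights affect only the cost, so the output is always correct.

The last assertion follows from 1) and Theorem~\ref{thm-lower} with $\kappa=m$.
\end{IEEEproof}

{\em Discussion.} The polynomial-time algorithm has optimal order whenever $\rho\ge\log(MN)$. This includes unrestricted networks with $M=N=n$, for large $n$. There the answer has only $O(n^2\log n)$ bits, yet $\Theta(n^{5/2})$ queries are needed. So no strategy, GBS included, comes within a constant factor of $\log_2|\mathcal H|$.

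\section{Extensions}
\label{sec-extensions}

\subsection{Extension to Noisy Queries}

Suppose that every returned bit is flipped independently with a fixed probability $0<\varepsilon<1/2$, and that queries may be repeated. Constants in this subsection depend on $\varepsilon$.

\begin{theorem}
\label{thm-noise}
For networks of crossing width at most $\kappa$, the optimal worst-case number of noisy queries for finding $q(G)$ with probability at least $2/3$ is $\Theta(MN\rho\log(MN))$. It is attained in polynomial time.
\end{theorem}

\begin{IEEEproof}
A binary search with $n$ outcomes can be made correct with probability $1-\delta$ using $O(\log(n/\delta))$ noisy comparisons \cite{feige}. Let $Z$ be the bound on the number of searches in Theorem~\ref{thm-rca}. Run RCA with $\delta=1/(3Z)$, and stop if it attempts more than $Z$ searches. This gives the upper bound.

For the lower bound, take the networks of Section~\ref{sec-lower}. They have $\Gamma=\alpha\beta k$ rounds and $K=\Gamma k^2$ critical bits. Since $k\le(MN)^{1/4}$, we have $\Gamma\ge(MN)^{3/4}/16$. We may assume $\Gamma\ge16$, as otherwise $MN$ is bounded.

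Draw a network from $G_0$ as follows. Independently, leave each round {\em clean} with probability $1/2$, and otherwise plant one of its $k^2$ critical bits, chosen uniformly. By averaging, it suffices to consider a deterministic algorithm with at most $Q$ queries that succeeds with probability at least $2/3$ on this distribution.

Fix a transcript $z$ whose output is $q(G)$, where $G$ has at least $\Gamma/4$ clean rounds. There are at least $K/4$ networks $G'$ obtained from $G$ by planting one bit $c$ in a clean round. Let $Q_c$ be the number of queries in $z$ to the quartet of $c$, and put $\lambda=\varepsilon/(1-\varepsilon)$. The joint probabilities satisfy
\[
\Pr(G',z)\ge k^{-2}\lambda^{Q_c}\Pr(G,z).
\]
The quartets are distinct, so $\sum_cQ_c\le Q$. Summing over $G'$ and using convexity gives
\[
\Pr(z)\ge\tfrac\Gamma4\,\lambda^{4Q/K}\Pr(G,z).
\]
By Hoeffding's inequality, fewer than $\Gamma/4$ rounds are clean with probability at most $e^{-\Gamma/8}<1/6$. Summing over $z$, we obtain
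\[
\tfrac23\le\tfrac16+\tfrac4\Gamma\,\lambda^{-4Q/K}.
\]
Hence $Q\ge K\ln(\Gamma/8)/(4\ln(1/\lambda))$, which is $\Omega(MN\rho\log(MN))$.
\end{IEEEproof}

\subsection{Extension to Unknown Trees}

The algorithms of \cite{source} use source trees only. Running REA on every ordered pair of sources takes $M(M-1)(N-1)$ queries. With that input, this is optimal up to a constant factor.

\begin{proposition}
\label{prop-sourceonly}
If only the source trees are given, then, whatever they are, any algorithm that is correct with probability at least $2/3$ needs $M(M-1)N/12$ expected queries on some network with $\kappa=1$.
\end{proposition}

\begin{IEEEproof}
Form a base network from disjoint copies of the source trees, by ending all leaf links for $r$ at a hub attached to $r$. All its bits are 0.

For a triple $(s,s',r)$ with $s\ne s'$, let $p$ be the parent of $r$ in $T_s$. Subdivide the link entering $p$, and redirect the leaf link for $r$ in $T_{s'}$ to the new node. Let $P_{s'r}$ follow $P_{sr}$ from there. The result is acyclic, satisfies A1--A3, and has the same source trees. Its crossing width is still 1, because $P_{sr}$ accompanies $P_{s'r}$ inside the copy of $T_s$. Only the joining point $J_r(s,s')$ has moved. It is now above $p$, so some bit has changed, but only in quartets that contain $s$, $s'$ and $r$.

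As in the proof of Theorem~\ref{thm-lower}, on the base network some such quartet must be queried with probability at least $1/3$. There are $M(M-1)N$ triples, and each query serves four of them.
\end{IEEEproof}

The trees themselves are comparatively cheap. A binary tree with $n$ leaves can be learned from $O(n\log n)$ queries on triples of leaves \cite{pearl, kempe}. Here these are $1$-by-$3$ and $3$-by-$1$ components. Suppose that all trees are binary, none is given, and all three kinds of four-host components may be queried. Then $O(MN(\sqrt m+\log(MN)))$ queries suffice. Theorem~\ref{thm-lower} still applies, since the additional queries reveal only the trees. For $M=N=n$, the complexity of learning from scratch is thus $\Theta(n^{5/2})$.

\subsection{Recovering the Entire Graph}

Quartet types do not record overlaps between unrelated paths. When there are no such overlaps, nothing is lost. Call $G$ {\em logical} if every link is used by a path and no node has in-degree and out-degree both equal to 1.

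\begin{proposition}
\label{prop-graph}
Among logical networks with $\kappa=1$, the trees and $q(G)$ determine $G$ and its routing, up to the names of internal nodes. Hence $O(MN\log m)$ queries recover the entire network.
\end{proposition}

\begin{IEEEproof}
Since $\kappa=1$, the sets of receivers that different sources reach through a node $w$ are nested. Call a source {\em full} at $w$ if its set is the largest. Define full receivers symmetrically.

{\em Nodes.} Let $w$ have several outgoing links, and let $s^*$ be full at $w$. By A3, $s^*$ uses all these links, so $w$ is a node of $T_{s^*}$. If also $w=B_s(r,r')$ with $s\ne s^*$, then the quartet on $s,s^*,r,r'$ has type 1 and $B_{s^*}(r,r')=w$. Conversely, the two branching points of any quartet of type 1 coincide. The nodes with several outgoing links are therefore the classes of branching events under the equivalence generated by quartets of type 1.

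The paths through $w$ are known as well. They are the paths $P_{s'r}$ with $r\in R(w)$ and $s'\in X(w,r)\cup\{s\}$, taken over all trees $T_s$ that have $w$ as a node. Indeed, the tree $T_{s^*}$ already gives all of them. Nodes with several incoming links are symmetric.

{\em Links.} Let $(v,w)$ be a link between internal nodes. Choose a source $s$ full at $v$ and a receiver $r$ full at $w$. If $P_{s_0r_0}$ uses the link, then so do $P_{sr_0}$, by A3, and $P_{s_0r}$, by A2. It follows that $P_{sr}$ uses it.

If $v$ has several outgoing links, it is a node of $T_s$. Otherwise all paths through $v$ use the link, so $r$ is full at $v$ and $v$ is a node of $U_r$. By symmetry, $w$ is also a node of $T_s$ or $U_r$. The order of $v$ and $w$ on $P_{sr}$ is thus given by a tree or by a bit.

The transitive closure of the known order relations is therefore the reachability order on the internal nodes of $G$. Sorting the nodes of each path by this order gives all routes. It also gives all links, because a full source would violate A2 on parallel links. The query bound is Theorem~\ref{thm-gbs} with $\kappa=1$.
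\end{IEEEproof}

\section{Conclusion}
\label{sec-conclusion}

Given the source and receiver trees, locating all joining points of an $M$-by-$N$ network takes $\Theta(\sqrt{\min(M,N)})$ quartet queries per path in the worst case. The cost comes from links shared by many unrelated paths, and it falls to $O(\log m)$ per path when there are none. With noise, the bounds match for every crossing width. Without noise, two questions remain. For $\kappa<\log m$, our upper bound exceeds the lower bound by an additive $O(MN\log m)$. We also do not know whether the optimal order can be attained in deterministic polynomial time.

\end{document}
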